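# LOGARITHMIC CONTRACTION THRESHOLDS FOR TWO-STAGE GAUSS–SEIDEL METHODS WITH SYMMETRIC DIAGONALLY DOMINANT BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block two-stage methods are studied when the only information on the outer iteration matrix is its maximum norm $\beta$. For Gauss–Seidel inner iterations on symmetric positive definite, diagonally dominant blocks of order $n_0$ and condition number $\kappa$, the condition $\beta\le c/\ln(2n_0\kappa)$, with $c$ an absolute constant, is shown to imply synchronous and asynchronous convergence for any numbers of inner iterations. Examples are constructed whose blocks are the five-point Laplacian on an $m\times m$ grid. They show that the logarithm is necessary even for the synchronous method. For these blocks, in the worst case over the coupling and the number of blocks, the asynchronous threshold for $\beta$ is $(e/4+o(1))/\ln m$. The totally asynchronous threshold does not improve when the numbers of inner iterations tend to infinity.

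**Key words.** two-stage methods, multisplittings, asynchronous iterations, Gauss–Seidel method, reversible Markov chains.

**AMS subject classifications.** 65F10, 65Y05, 60J10.

## 1. Introduction

We consider the parallel solution of a nonsingular linear system $Ax=b$, with solution $x_*$, by two-stage multisplitting methods. These combine the multisplittings of O'Leary and White [16] with the inner–outer iterations studied by Nichols [15]; see Szyld and Jones [18]. One is given outer and inner splittings
$$A=M_\ell-N_\ell,\qquad M_\ell=B_\ell-C_\ell,\qquad \ell=1,\dots,L,$$
and weighting matrices $E_\ell$. Here the $E_\ell$ are diagonal zero-one matrices with sum $I$. We write $R_\ell=B_\ell^{-1}C_\ell$ and $H_\ell=M_\ell^{-1}N_\ell$, and we always assume that the spectral radii satisfy $\rho(R_\ell)<1$.

ALGORITHM 1 (SYNCHRONOUS NON-STATIONARY METHOD). Choose $x_0$ and integers $s(\ell,i)\ge1$. For $i=1,2,\dots$ and $\ell=1,\dots,L$, compute
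$$
\begin{aligned}
&w_0=x_{i-1},\\
&B_\ell w_j=C_\ell w_{j-1}+N_\ell x_{i-1}+b,\qquad j=1,\dots,s(\ell,i),\\
&E_\ell x_i=E_\ell w_{s(\ell,i)}.
\end{aligned}
$$

We speak of the *block case* if $M_\ell=M$ and $B_\ell=B$ for all $\ell$, and both matrices are block diagonal with respect to the partition defined by the $E_\ell$. We then drop the subscripts of $N$, $R$ and $H$. Block Jacobi with an iterative solver in each block is the standard example.

Bru, Migallón, Penadés and Szyld [2] proved two kinds of convergence theorems. The first kind [2, Theorem 3.1] assumes only that
$$\beta:=\max_\ell\|H_\ell\|_\infty<1,\tag{1.1}$$
but it requires $s(\ell,i)\to\infty$, and it is stated only for synchronous iterations. The second kind allows any $s(\ell,i)$ and extends to outer asynchronous and totally asynchronous iterations. It requires sign conditions, namely regular or $H$-compatible outer splittings.

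The other results for arbitrary numbers of inner iterations that we know of rest on sign conditions, on definiteness conditions, or on contraction of the individual steps. See, e.g., Lanzkron, Rose and Szyld [11], Frommer and Szyld [7], [8], Migallón and Penadés [14], and El Baz, Frommer and Spiteri [6].

We ask how much of the second kind of conclusion follows from a bound on $\beta$ alone. The estimate used in [2] is
$$\|R^s+(I-R^s)H\|_\infty\le\|R^s\|_\infty+(1+\|R^s\|_\infty)\beta ,$$
and it can give convergence only if $\beta<1-\rho(R)^s$. By a *model block* we mean the five-point Dirichlet Laplacian on the grid $\{1,\dots,m\}^2$, in the natural ordering, with the Gauss–Seidel inner splitting. For model blocks the estimate requires $\beta=O(s/m^2)$. We show that the true restriction is logarithmic. In the block case we prove the following.

1. Let the blocks of $M$ be symmetric positive definite and diagonally dominant, with order at most $n_0$ and condition number at most $\kappa$. With Gauss–Seidel inner iterations in any ordering, $\beta\le c/\ln(2n_0\kappa)$ implies synchronous and asynchronous convergence for all $s(\ell,i)$.

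2. For model blocks and small $\beta$, Algorithm 1 converges if all $s(\ell,i)\ge m^2e^{-c/\beta}$. For any integer $\sigma$ with $1\le\sigma\le m^2e^{-c'/\beta}$, it can diverge although all $s(\ell,i)\ge\sigma$. Thus the logarithm in the first statement is necessary.

3. For any given diagonal block and convergent inner splitting, we determine the asynchronous threshold for $\beta$ exactly. For model blocks it is $(e/4+o(1))/\ln m$. In the totally asynchronous case it is unchanged if $s(\ell,i)\to\infty$, so [2, Theorem 3.1] does not extend to that algorithm.

Here $c$ and $c'$ are positive absolute constants. The negative results are worst-case statements over $N$ and $L$. They do not concern the block Jacobi splitting of one large Laplacian, which is regular and is covered by [2].

Section 2 introduces the quantity that governs these thresholds. Section 3 estimates it, by means of an inequality for reversible Markov chains which is the main technical step. Sections 4 and 5 treat synchronous and asynchronous iterations.

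## 2. Preliminaries

Absolute values of matrices and inequalities between matrices are entrywise. We write $X(y,z)$ for an entry of $X$, and $X(y,Y)=\sum_{z\in Y}X(y,z)$. A norm without subscript is the maximum norm. The vector $\mathbf 1_Y$ is the indicator of $Y$, and $\mathbf 1$ is the vector of ones. We put $u_\pm=\max(\pm u,0)$ and $\ln_+u=\ln\max(u,1)$. The notation $u\lesssim v$ means that $u$ is at most an absolute constant times $v$.

DEFINITION 2.1. *Let $\rho(R)<1$ and $G_j=R^j-R^{j+1}$. For integers $\sigma\ge0$, put*
$$\Lambda_\sigma(R)=\Big\|\sum_{j\ge\sigma}|G_j|\Big\|.$$
*We call $\Lambda(R)=\Lambda_0(R)$ the variation of $R$.*

This is a constant of discrete $\ell_\infty$ maximal regularity; cf. Kalton and Portal [10]. Clearly $\Lambda_\sigma(R)\to0$ as $\sigma\to\infty$. For block diagonal $R$, the number $\Lambda_\sigma(R)$ is the maximum of its values on the blocks.

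LEMMA 2.2. *Let $\rho(R)<1$.*

(a) *$|R^t|\le\sum_{j\ge t}|G_j|$. Moreover $\Lambda(R)\ge1$, with strict inequality if $R$ is not diagonal.*

(b) *$\Lambda((1-\omega)I+\omega R)\le\Lambda(R)$ for $0<\omega\le1$.*

(c) *$\Lambda(R)\ge|1-\lambda|/(1-|\lambda|)$ for every eigenvalue $\lambda$ of $R$.*

*Proof.* We have $R^t=\sum_{j\ge t}G_j$. For $t=0$ this shows that the diagonal entries of $\sum_j|G_j|$ are at least one. Its off-diagonal entries are at least those of $|R|$, which proves (a).

For $S=(1-\omega)I+\omega R$,
$$S^j(I-S)=\sum_{k\le j}\binom jk\omega^{k+1}(1-\omega)^{j-k}G_k .$$
For fixed $k$ the coefficients are nonnegative and their sum over $j$ is one. This proves (b). If $Rv=\lambda v$, then $|G_j||v|\ge|\lambda|^j|1-\lambda||v|$, which proves (c). ∎

LEMMA 2.3. *For integers $\tau,k\ge1$ there is a real polynomial $Q$ of degree at most $2\tau$, whose coefficients have absolute sum at most $30k/\tau$, such that*
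$$|\lambda^{\tau-1}-\lambda^{\tau+1}-Q(\lambda)|\le 30e^{-k}/\tau,\qquad -1\le\lambda\le1 .$$

*Proof.* If $\tau<2k+1$, take $Q=\lambda^{\tau-1}-\lambda^{\tau+1}$. Otherwise let $h$ be the largest odd integer with $(2k+1)h\le\tau$, so that $h\ge\tau/(9k)$. In the classical expansion
$$\sin(h^{-1}\arcsin w)=\sum_{i\ge0}a_iw^{2i+1},\qquad a_i=\frac1{h\,(2i+1)!}\prod_{l=1}^i\big((2l-1)^2-h^{-2}\big),$$
all $a_i$ are nonnegative. Hence $\sum a_i=\sin(\pi/(2h))\le\pi/(2h)$.

Let $p(w)=\sum_{i<k}(-1)^ia_iw^{2i+1}$, which is a Taylor polynomial of $g(w)=\sinh(h^{-1}\operatorname{arsinh}w)$. For all real $w$,
$$|g(w)-p(w)|\le 3|w|^{2k+1}/h .$$
For $|w|<1$ this follows from the series. For $|w|\ge1$ it follows from $|g(w)|\le|w|/h$ and the bound on $\sum a_i$.

Substitute $w=(\lambda^{-h}-\lambda^h)/2$ with $0<|\lambda|\le1$. Since $h$ is odd, $g(w)=(\lambda^{-1}-\lambda)/2$ for both signs of $\lambda$. The function $Q(\lambda)=2\lambda^\tau p(w)$ is a polynomial of degree at most $2\tau$, and its coefficients have absolute sum at most $\pi/h\le30k/\tau$. Since $|\lambda|^h|w|\le1/2$, the error is at most
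$$6|\lambda|^\tau|w|^{2k+1}/h\le3\cdot4^{-k}/h\le27k4^{-k}/\tau\le30e^{-k}/\tau .$$
The case $\lambda=0$ follows by continuity. ∎

The polynomial $Q$ is a staggered central difference formula. It plays the role that M. Riesz's interpolation formula plays in the proof of Bernstein's inequality.

## 3. Gauss–Seidel Inner Iterations

We first bound the length of the trajectory of a reversible Markov chain. We then deduce a bound on the variation of Gauss–Seidel matrices, and finally compute the variation of the model block.

PROPOSITION 3.1. *Let $\pi$ be a positive probability vector on a finite set. Let $P\ge O$ have row sums at most one and satisfy $\pi(y)P(y,z)=\pi(z)P(z,y)$. Then, for every index $o$ and every integer $T\ge2$,*
$$\sum_{t=0}^{T-1}\sum_y|P^t(o,y)-P^{t+2}(o,y)|\lesssim\ln\frac T{\pi(o)} .$$

*Proof.* In this proof $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(\pi)$ and $L^2(\pi)$. The matrix $P$ is a contraction in both spaces and is self-adjoint in the second. Put
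$$f_t(y)=\frac{P^t(o,y)}{\pi(y)},\qquad \Delta_t=\|f_t-f_{t+2}\|_1,\qquad \Psi_t=\sum_y\pi(y)f_t(y)\ln_+f_t(y).$$
We must bound $\sum_{t<T}\Delta_t$. Reversibility gives $f_{t+1}=Pf_t$, so $\Delta_t$ is nonincreasing, and $\Delta_t\le2$. The function $u\ln_+u$ is convex and vanishes at zero. By Jensen's inequality $\Psi_t$ is therefore nonincreasing, and $0\le\Psi_t\le\Psi_0=\ln(1/\pi(o))$.

*Step 1: level sets.* Fix an integer $\tau\ge1$. Let $f=f_{3\tau}$ and $f^*=\max_{3\tau\le t<9\tau}f_t$. Telescoping over even and odd times separately gives
$$\|f^*\|_1\le2+6\tau\Delta_{2\tau}.$$
For integers $a,b\ge0$ define
$$U_a=\{\lfloor\ln_+f\rfloor=a\},\qquad V_b=\{\lfloor\ln_+f^*\rfloor=b\},$$
and put $g_a=f\mathbf 1_{U_a}$, $\alpha_a=\|g_a\|_1$ and $\gamma_b=e^b\pi(V_b)$. Then
$$\sum_a\alpha_a\le1,\qquad\sum_b\gamma_b\le1+\|f^*\|_1\le3+6\tau\Delta_{2\tau}.\tag{3.1}$$
We have $\|g_a\|_2^2\le e^{a+1}\alpha_a$. Hence, for every polynomial $p$, the Cauchy–Schwarz inequality and the spectral theorem give
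$$\|\mathbf 1_{V_b}\,p(P)g_a\|_1\le e^{(a-b+1)/2}\sqrt{\alpha_a\gamma_b}\,\max_{[-1,1]}|p| .\tag{3.2}$$

*Step 2: passage to a lower level costs entropy.* Let $k_{ab}=1+(a-b)_+$ and $m_{ab}(t)=\|\mathbf 1_{V_b}P^tg_a\|_1$. We claim that
$$\sum_{a,b}k_{ab}\,m_{ab}(t)\le3+\Psi_{3\tau}-\Psi_{9\tau},\qquad0\le t<6\tau .\tag{3.3}$$
Put $f'=P^tf$, so that $f'\le f^*$, and let $\nu(z,y)=\pi(z)f(z)P^t(z,y)$. The measure $\nu$ has mass at most one. Its first marginal is at most $\pi f$, its second marginal is $\pi f'$, and $\nu(U_a\times V_b)=m_{ab}(t)$.

Let $X(z,y)=\ln_+f(z)-\ln_+f'(y)$. On $U_a\times V_b$ we have $a-b\le X+1$, and so $k_{ab}\le2+X+X_-$. The marginals give
$$\sum\nu X\le\Psi_{3\tau}-\Psi_{3\tau+t}\le\Psi_{3\tau}-\Psi_{9\tau}.$$
Where $f(z)>0$, we have $X_-\le\ln_+(f'(y)/f(z))\le f'(y)/f(z)$. Thus $\sum\nu X_-\le\|P^tf'\|_1\le1$, and (3.3) follows.

*Step 3: one time scale.* For $0\le u<4\tau$,
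$$\Delta_{8\tau}\le\Delta_{4\tau-1+u}\le\sum_{a,b}\|\mathbf 1_{V_b}P^u(P^{\tau-1}-P^{\tau+1})g_a\|_1 .$$
Apply Lemma 2.3 with $k=k_{ab}$ to the term with indices $a,b$, and bound the remainder by (3.2). Summation over $u$ gives
$$4\tau\Delta_{8\tau}\le\frac{30}\tau\sum_{t<6\tau}\sum_{a,b}k_{ab}\,m_{ab}(t)+120\sum_{a,b}e^{-|a-b|/2}\sqrt{\alpha_a\gamma_b}.$$
For the first sum use (3.3). For the second, apply the Cauchy–Schwarz inequality for each fixed value of $a-b$ and use (3.1). We obtain
$$\tau\Delta_{8\tau}\lesssim1+\Psi_{2\tau}-\Psi_{16\tau}+\sqrt{\tau\Delta_{2\tau}} .\tag{3.4}$$

*Step 4: all time scales.* Let $D_k=2^k\Delta_{2^k}$. By (3.4) with $\tau=2^k$ and the arithmetic–geometric mean inequality, there is an absolute constant $c_0$ such that
$$D_{k+3}\le c_0\big(1+\Psi_{2^{k+1}}-\Psi_{2^{k+4}}\big)+\tfrac12D_{k+1},\qquad k\ge0.$$
The entropy differences sum to at most $3\Psi_0$, and $D_0+D_1+D_2\le14$. Therefore $\sum_{k\le K}D_k\lesssim1+K+\Psi_0$ for every $K$. Finally,
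$$\sum_{t<T}\Delta_t\le2+\sum_{2^k<T}D_k\lesssim\ln T+\Psi_0 .\qquad∎$$

Bounding total variation distances by entropy increments is a known idea; see Benjamini, Duminil-Copin, Kozma and Yadin [1], or Shkolnikov [17]. Le Merdy and Xu [12] bound the $q$-variation, $q>2$, of the trajectories of positive analytic contractions in $L^p$, $1<p<\infty$. Proposition 3.1 concerns $p=q=1$. What matters below is that the entropy and the number of time scales are added rather than multiplied.

Now let $M$ be a matrix with positive diagonal part $D$, and assume that it is diagonally dominant: $M(y,y)\ge\sum_{z\ne y}|M(y,z)|$ for all $y$. Write $\mathcal J=I-D^{-1}M=\mathcal L+\mathcal U$, with $\mathcal L$ strictly lower triangular and $\mathcal U$ strictly upper triangular. The Gauss–Seidel matrix is $R=(I-\mathcal L)^{-1}\mathcal U$.

Let $W_{t,k}$ be the sum of all products of $t$ factors $\mathcal L$ or $\mathcal U$ in which $\mathcal U$ occurs exactly $k$ times. Thus $W_{0,0}=I$, and $W_{t,k}=O$ unless $0\le k\le t$. Expanding $(I-\mathcal L)^{-1}$ gives $R^j=\sum_tW_{t,j-1}\mathcal U$ for $j\ge1$. Consequently
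$$G_j=F_j+\sum_{t\ge0}(W_{t,j-1}-W_{t+2,j})\,\mathcal U,\qquad j\ge0,\tag{3.5}$$
where $F_0=I-\mathcal U-\mathcal L\mathcal U$, $F_1=-\mathcal U^2$, and $F_j=O$ for $j\ge2$. Note that $\sum_j\|F_j\|\le4$.

THEOREM 3.2. *Let $M$ be symmetric positive definite and diagonally dominant, with order $n_0$ and spectral condition number $\kappa$. Then its Gauss–Seidel matrix satisfies*
$$\Lambda(R)\lesssim\ln(2n_0\kappa).$$

*Proof.* We first dispose of large $j$. Let $B$ be the lower triangular part of $M$, including the diagonal. Then $B+B^T-M=D$ and $\|B\|_2\le\|M\|\le2\lambda_{\max}(M)$. With $\|v\|_M^2=v^TMv$ and $w=B^{-1}Mv$,
$$\|v\|_M^2-\|Rv\|_M^2=w^TDw\ge\lambda_{\min}(M)\frac{\|Mv\|_2^2}{\|B\|_2^2}\ge\frac{\|v\|_M^2}{4\kappa^2}.$$
Hence $\|R^j\|\le\sqrt{n_0\kappa}\,e^{-j/(8\kappa^2)}$. For $j_0=\lceil256n_0\kappa^5\rceil$ this gives $\Lambda_{j_0}(R)\le1$. Since $\mathcal L^{n_0}=O$, only the terms with $t<T:=n_0j_0$ contribute to (3.5) when $j<j_0$.

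Define a matrix $P$ on the triples $(y,r,\epsilon)$, where $1\le y\le n_0$, $r$ is an integer modulo $2T+3$, and $\epsilon=\pm1$. For each $z$ with $\mathcal J(y,z)\ne0$, give weight $|\mathcal J(y,z)|$ to the transition
$$(y,r,\epsilon)\longrightarrow\big(z,\ r+\operatorname{sign}(z-y),\ \epsilon\operatorname{sign}\mathcal J(y,z)\big).$$
The row sums of $P$ are at most one by diagonal dominance. By symmetry of $M$, the matrix $P$ is reversible for the probability vector $\pi(y,r,\epsilon)$ proportional to $M(y,y)$. Every entry of $\pi$ is at least $1/(2(2T+3)n_0\kappa)$.

The second coordinate counts factors $\mathcal U$ minus factors $\mathcal L$, and the third records the sign of the product. So for $t\le T+1$ and $|2k-t|\le T+1$,
$$W_{t,k}(o,y)=\sum_{\epsilon=\pm1}\epsilon\,P^t\big((o,0,1),(y,2k-t,\epsilon)\big).$$
Fix $t<T$. The difference $W_{t,j-1}-W_{t+2,j}$ vanishes unless $0\le j\le t+2$. Both of its terms correspond to the same second coordinate $2j-2-t$, and these coordinates are distinct for distinct $j$. Therefore
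$$\sum_j\sum_y|(W_{t,j-1}-W_{t+2,j})(o,y)|\le\sum_{\xi}|(P^t-P^{t+2})((o,0,1),\xi)|,$$
where $\xi$ runs over all triples. Using (3.5), $\|\mathcal U\|\le1$ and Proposition 3.1, we conclude that
$$\Lambda(R)\lesssim1+\ln\big(2T(2T+3)n_0\kappa\big)\lesssim\ln(2n_0\kappa).\qquad∎$$

The coordinate $\epsilon$ is Gremban's double cover [9]. The coordinate $r$ takes the place of a consistent ordering in the sense of Young [19], so the theorem holds for every ordering of the unknowns.

Symmetry cannot be omitted. If $Z$ is the upper shift matrix, then $M=I-Z$ has $\kappa\le2n_0$, $R=Z$ and $\Lambda(R)=2n_0-1$.

The dependence on $n_0$ cannot be omitted either. Let $M$ be $(d+1)I$ minus the adjacency matrix of the complete $d$-ary tree of depth $d\ge9$, numbered level by level from the root. The adjacency matrix has spectral norm at most $2\sqrt d$, so $\kappa\le4$. For $j<d$, the root row of $R^j$ vanishes on level $j+1$, while that of $R^{j+1}$ has mass at least $(d/(d+1))^{j+1}\ge1/e$ there. Thus
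$$\Lambda(R)\ge d/e\gtrsim\ln n_0/\ln\ln n_0 .$$
This example also shows that $j\|G_j\|$ is not uniformly bounded on our class of matrices. A smoothing estimate of that type is the usual source of logarithmic maximal regularity bounds for discretized differential operators; cf. Leykekhman and Vexler [13].

THEOREM 3.3. *For the model block, $\Lambda(R)=(4/e+o(1))\ln m$ as $m\to\infty$. Moreover, for all $m,\sigma\ge1$,*
$$\Lambda_\sigma(R)\lesssim1+\ln_+(m^2/\sigma).$$

*Proof.* Here $\mathcal J$ describes simple random walk, killed on leaving the grid. The matrix $\mathcal U$ consists of the steps to the right and upward, so $\|\mathcal U\|\le1/2$. These steps increase $y_1+y_2$ by one, and the other steps decrease it by one. Hence the $(o,y)$ entry of $(W_{t,j-1}-W_{t+2,j})\mathcal U$ equals that of $(\mathcal J^t-\mathcal J^{t+2})\mathcal U$ if
$$2j-1-t=(y_1+y_2)-(o_1+o_2),$$
and is zero otherwise. For fixed $y$, each of $j$ and $t$ determines the other. Thus (3.5) gives
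$$\Big|\sum_{j,y}|G_j(o,y)|-\sum_{t,y}\big|((\mathcal J^t-\mathcal J^{t+2})\mathcal U)(o,y)\big|\Big|\le4 .\tag{3.6}$$

*The walk without boundary.* Let $\phi_t$ be the law at time $t$ of simple random walk $S_t$ on $\mathbb Z$. On the support of $\phi_{t+2}$,
$$\frac{\phi_t(a)}{\phi_{t+2}(a)}=1+\frac{1-a^2/(t+2)}{t+1}.$$
The random variables $1-S_t^2/t$ have second moment at most $2$, so they are uniformly integrable. For $t'\in\{t,t+1\}$ the central limit theorem therefore gives
$$t\,\|\phi_t\otimes\phi_{t'}-\phi_{t+2}\otimes\phi_{t'+2}\|_{\ell^1}\longrightarrow\mathbb E|2-Z_1^2-Z_2^2|=4/e,\tag{3.7}$$
where $Z_1,Z_2$ are independent standard normal variables.

In the coordinates $y_1+y_2$ and $y_1-y_2$, the law of simple random walk on $\mathbb Z^2$ is $p_t=\phi_t\otimes\phi_t$. If $\mathcal U_\infty$ denotes the analogue of $\mathcal U$ on $\mathbb Z^2$, then $p_t\mathcal U_\infty$ is a fixed translate of $\frac12\phi_t\otimes\phi_{t+1}$. By (3.7),
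$$\delta_t:=\|p_t-p_{t+2}\|_{\ell^1}\sim\frac4{et},\qquad\|(p_t-p_{t+2})\mathcal U_\infty\|_{\ell^1}\sim\frac2{et}.\tag{3.8}$$

*Upper bounds.* By the reflection principle, $\mathcal J^t(o,y)$ is a signed sum of transition probabilities on $\mathbb Z^2$ from $o$ to the mirror images of $y$. Distinct grid points have disjoint sets of images. Hence $\|\mathcal J^t-\mathcal J^{t+2}\|\le\delta_t$.

The vector $v(y)=2y_1(m+1-y_1)$ satisfies $(I-\mathcal J)v\ge\mathbf 1$, so $\|(I-\mathcal J)^{-1}\|\le(m+1)^2/2$. It follows that
$$\Big\|\sum_{t\ge m^2}|\mathcal J^t-\mathcal J^{t+2}|\Big\|\le\delta_{m^2}\|(I-\mathcal J)^{-1}\|\lesssim1 .$$
Only terms with $t\ge j-2$ occur in (3.5). Therefore
$$\Lambda_\sigma(R)\le O(1)+\frac12\sum_{(\sigma-2)_+\le t<m^2}\delta_t ,\qquad \sigma\ge0,$$
and (3.8) gives both upper bounds.

*Lower bound.* Take $o=(\lceil m/2\rceil,\lceil m/2\rceil)$ and $T=\lfloor m^2/\ln^2m\rfloor$. By the maximal form of Hoeffding's inequality, the walk leaves the grid within $T+3$ steps with probability at most $4\exp(-m^2/(8(T+3)))$. This probability, multiplied by $T$, tends to zero. In the terms of (3.6) with $t\le T$ we may thus use the walk without boundary, with a total error tending to zero. By (3.8),
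$$\Lambda(R)\ge(2/e+o(1))\ln T=(4/e+o(1))\ln m .\qquad∎$$

Theorem 3.2 is thus attained, up to a constant, by the model block.

## 4. Synchronous Iterations

We first show that a bound on the variation can replace the hypothesis $s(\ell,i)\to\infty$. We then construct examples that limit any further improvement.

THEOREM 4.1. *In the block case, Algorithm 1 converges to $x_*$ for every $x_0$ under either of the following conditions.*

(a) *$\theta:=\beta\Lambda(R)<1$, with arbitrary $s(\ell,i)\ge1$.*

(b) *$\theta:=\beta(1+2\Lambda_\sigma(R))<1$, with $s(\ell,i)\ge\sigma$ for all $\ell$ and all large $i$.*

*Proof.* Let $\varepsilon_i=x_i-x_*$. We have $B^{-1}N=(I-R)H$, and $E_\ell$ commutes with $R$. Concatenating all the inner steps performed by processor $\ell$ therefore gives
$$E_\ell\varepsilon_i=E_\ell\Big(R^t\varepsilon_0+\sum_{j=0}^{t-1}G_jH\eta_j\Big).\tag{4.1}$$
Here $t$ is the number of these steps, and $\eta_j$ is the error of the vector to which $N$ was applied $j$ steps before the last one. We use only the following facts.

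(i) Each part $E_k\eta_j$ equals $E_k\varepsilon_{i'}$ for some $i'<i$.

(ii) As $i\to\infty$ we have $t\to\infty$, and for fixed $j$ the indices $i'$ in (i) tend to infinity.

(iii) In case (b), for large $i$, we have $\eta_0=\dots=\eta_{s-1}$ for some $s\ge\sigma$.

In case (b), combine the first $s$ terms of the sum into $(I-R^s)H\eta_0$. By Lemma 2.2(a), $|I-R^s|\le I+\sum_{j\ge\sigma}|G_j|$. In both cases we obtain, for large $i$,
$$\|\varepsilon_i\|\le\Lambda(R)\|\varepsilon_0\|+\theta\max_{i'<i}\|\varepsilon_{i'}\| .$$
Hence $\Gamma=\sup_i\|\varepsilon_i\|$ is finite.

Let $\gamma=\limsup_i\|\varepsilon_i\|$ and fix $k$. The uncombined terms of (4.1) with $j\ge k$ contribute at most $\beta\Lambda_k(R)\Gamma$. By (ii), the other terms contribute at most $\theta\gamma$ in the limit. Thus $\gamma\le\theta\gamma+\beta\Lambda_k(R)\Gamma$, and letting $k\to\infty$ gives $\gamma=0$. ∎

This is a small gain argument, familiar from robust control; cf. Dahleh and Ohta [5]. Its usefulness here comes from the estimates of section 3.

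COROLLARY 4.2. *There is an absolute constant $c>0$ such that, in the block case, Algorithm 1 converges for every $x_0$ in each of the following situations.*

(a) *The blocks of $M$ are symmetric positive definite and diagonally dominant, with order at most $n_0$ and condition number at most $\kappa$. The inner iteration is Gauss–Seidel, $\beta\le c/\ln(2n_0\kappa)$, and the $s(\ell,i)$ are arbitrary.*

(b) *The blocks of $M$ are model blocks, $0<\beta\le c$, and all $s(\ell,i)\ge m^2e^{-c/\beta}$.*

*Proof.* Part (a) follows from Theorems 3.2 and 4.1(a). For (b) take $\sigma=\lceil m^2e^{-c/\beta}\rceil$. Theorem 3.3 gives $\beta(1+2\Lambda_\sigma(R))\lesssim\beta+c\le2c$, so Theorem 4.1(b) applies if $c$ is small. ∎

The relaxed algorithms of [2] replace $R$ by $(1-\omega)I+\omega R$. By Lemma 2.2(b), part (a) also holds for them when $0<\omega\le1$.

THEOREM 4.3. *There is an absolute constant $c'$ with the following property. Let $0<\beta<1$, and let $m,\sigma$ be positive integers with $\sigma\le m^2e^{-c'/\beta}$. Then there is a nonsingular matrix $A$, with $L=\lceil2/\beta\rceil+2$ model blocks on its diagonal, such that:*

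(a) *its block Jacobi iteration matrix satisfies $H\ge O$ and $\|H\|\le\beta$, and $A^{-1}\ge O$;*

(b) *Algorithm 1 has unbounded iterates for some $x_0$ and some numbers $s(\ell,i)\ge\sigma$ that are periodic in $i$.*

*Proof.* Put $K=L-2$ and $\beta_0=2/K\le\beta$. Let $M_0$ be the model block, $R_0$ its Gauss–Seidel matrix, and $o=(\lceil m/2\rceil,\lceil m/2\rceil)$.

*Step 1: annuli.* Let $X_u$ be simple random walk on $\mathbb Z^2$ started at $o$, and let $\vartheta_t$ be the time of its $t$-th step to the right or upward. By the expansion preceding (3.5), $R_0^t(o,y)$ is the probability that $X_{\vartheta_t}=y$ and that the walk has stayed in the grid until then.

Since $|X_u-o|^2-u$ is a martingale and $\mathbb E\vartheta_t=2t$,
$$\mathbb P\Big(\max_{u\le\vartheta_t}|X_u-o|\ge a\sqrt t\Big)\le2/a^2 ,$$
where $|\cdot|$ is the Euclidean length. Also, $X_{\vartheta_t}-o$ is a sum of $t$ independent, identically distributed, nonconstant vectors with mean zero and finite variance. By the central limit theorem we can therefore fix an absolute constant $a\ge2$ and an integer $q\ge2a^4$ such that, for all $t\ge q$, the event
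$$\max_{u\le\vartheta_t}|X_u-o|<a\sqrt t,\qquad|X_{\vartheta_t}-o|\ge\sqrt t/a$$
has probability at least $23/24$.

The annuli
$$Y_k=\big\{y:\ \sqrt{\sigma q^k}/a\le|y-o|<a\sqrt{2\sigma q^k}\big\},\qquad k=1,\dots,K,$$
are disjoint and do not contain $o$. Since $K\le3/\beta$, a large enough $c'$ ensures $a\sqrt{2\sigma q^K}\le m/2$. The corresponding discs then lie in the grid, and
$$R_0^t(o,Y_k)\ge23/24\qquad\text{for }\sigma q^k\le t\le2\sigma q^k .\tag{4.2}$$

*Step 2: the system and the schedule.* Take block indices modulo $L$, and write $v^{(\ell)}$ for the $\ell$-th block of $v$. Define
$$(Hv)^{(\ell)}=\beta_0\sum_{h=1}^Kv^{(\ell-h-1)}(o)\,\mathbf 1_{Y_h},\qquad M=\operatorname{Diag}(M_0,\dots,M_0),\qquad A=M(I-H).$$
The diagonal blocks of $H$ vanish, so $H$ is the block Jacobi matrix of $A$. We have $H\ge O$, $\|H\|=\beta_0$ and $A^{-1}=(I-H)^{-1}M^{-1}\ge O$. This proves (a).

Let $s_k=\sigma q^k$ for $1\le k\le K$, and let $s_{K+1}=s_{K+2}=S$, where $S\ge\sigma$ will be large. Set $s(\ell,i)=s_{\ell-i}$ and $T_k=R_0^{s_k}$. The cyclically shifted error, whose $k$-th block is $\varepsilon_i^{(k+i)}$, is multiplied in each outer step by the fixed matrix $\mathcal T$ given by
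$$(\mathcal Tv)^{(k)}=T_kv^{(k+1)}+\beta_0(I-T_k)\sum_{h=1}^Kv^{(k-h)}(o)\,\mathbf 1_{Y_h}.$$
It suffices to show that $\rho(\mathcal T)>1$ for large $S$. By continuity of the spectral radius, we may pass to the limit $S\to\infty$ and assume $T_{K+1}=T_{K+2}=O$.

*Step 3: an eigenvalue larger than one.* Let $0\le\mu\le1$ and $\zeta\in\mathbb R^K$. Extend $\zeta$ periodically with $\zeta_{K+1}=\zeta_{K+2}=0$, and put
$$u_k=\sum_{h=1}^K\zeta_{k-h}\mathbf 1_{Y_h}.$$
Define $v^{(k)}=\mu\beta_0u_k$ for $k=K+1,K+2$. For $k=K,\dots,1$ define
$$v^{(k)}=\mu\big(T_kv^{(k+1)}+\beta_0(I-T_k)u_k\big).$$
Since $u_k(o)=0$, we have $v=\mu\mathcal Tv$ provided that $v^{(k)}(o)=\zeta_k$ for $k=1,\dots,K$. Backward induction gives
$$v^{(k)}=\mu\beta_0u_k+\beta_0\sum_{l=k}^K\mu^{l-k+1}\,T_k\cdots T_l\,(\mu u_{l+1}-u_l).\tag{4.3}$$

On $Y_l$ the vector $\mu u_{l+1}-u_l$ equals $\mu\zeta_1-\zeta_0=\mu\zeta_1$, and everywhere it is bounded by $2\|\zeta\|$. Further, $T_k\cdots T_l=R_0^t$ with $\sigma q^l\le t\le2\sigma q^l$. This matrix is nonnegative with row sums at most one. By (4.2), the entry at $o$ of $T_k\cdots T_l(\mu u_{l+1}-u_l)$ differs from $\mu\zeta_1$ by at most $3\|\zeta\|/24$. Since $\beta_0K=2$, equation (4.3) yields
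$$\big(v^{(k)}(o)\big)_{k=1}^K=\zeta_1g(\mu)+F(\mu)\zeta,\qquad g_k(\mu)=\beta_0\sum_{l=k}^K\mu^{l-k+2},$$
where the matrix $F(\mu)$ is continuous in $\mu$ and $\|F(\mu)\|\le1/4$.

Let $\psi(\mu)$ be the first entry of $(I-F(\mu))^{-1}g(\mu)$. We have $\psi(0)=0$. Since $g_1(1)=\|g(1)\|=2$ and $\|(I-F)^{-1}-I\|\le1/3$, we also have $\psi(1)\ge4/3$. Choose $\mu\in(0,1)$ with $\psi(\mu)=1$, and take $\zeta=(I-F(\mu))^{-1}g(\mu)$. Then $\zeta_1=1$ and $v^{(k)}(o)=\zeta_k$ for all $k$. Thus $v\ne0$ and $\mathcal Tv=\mu^{-1}v$. ∎

The use of rapidly growing annuli is suggested by the oscillating solutions of the heat equation of Collet and Eckmann [4].

Taking $\sigma=1$ gives divergence with $\beta=O(1/\ln m)$ and $O(\ln m)$ processors. Both parts of Corollary 4.2 are therefore optimal apart from the value of $c$. The example also satisfies every hypothesis of [2, Theorem 3.2] except one: its outer splitting is weak regular ($M^{-1}\ge O$, $M^{-1}N\ge O$) rather than regular ($M^{-1}\ge O$, $N\ge O$).

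## 5. Asynchronous Iterations

In an asynchronous method, step $i$ updates only the parts with indices in a set $J_i$, and the data used may be out of date. Put
$$\hat x_{j,i}=\sum_{k=1}^LE_kx_{r(k,j,i)}.$$
We make the usual assumptions: $0\le r(k,j,i)<i$, $\min_{k,j}r(k,j,i)\to\infty$ as $i\to\infty$, and each $\ell$ belongs to infinitely many $J_i$.

ALGORITHM 2 (TOTALLY ASYNCHRONOUS METHOD). Choose $x_0$. For $i=1,2,\dots$, set $E_\ell x_i=E_\ell x_{i-1}$ if $\ell\notin J_i$. For $\ell\in J_i$, compute
$$
\begin{aligned}
&w_0=\hat x_{0,i},\\
&B_\ell w_j=C_\ell w_{j-1}+N_\ell\hat x_{j,i}+b,\qquad j=1,\dots,s(\ell,i),\\
&E_\ell x_i=E_\ell w_{s(\ell,i)}.
\end{aligned}
$$

The method is called *outer asynchronous* if $r(k,j,i)$ does not depend on $j$. In the block case the outer and totally asynchronous methods are Algorithms 6 and 8 of [2], except that we give $w_0$ its own delay index. The examples below do not use this extra freedom.

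THEOREM 5.1. *Algorithm 2 converges to $x_*$ for every $x_0$ in each of the following situations.*

(a) *We are in the block case and $\beta\Lambda(R)<1$. The $s(\ell,i)$ are arbitrary.*

(b) *We are in the block case, the method is outer asynchronous, $\beta(1+2\Lambda_\sigma(R))<1$, and $s(\ell,i)\ge\sigma$ for all $\ell$ and all large $i$.*

(c) *The splittings are general, $\max_\ell\|H_\ell\|\Lambda(R_\ell)<1$, and $s(\ell,i)\to\infty$ for every $\ell$.*

*In particular, Corollary 4.2(a) holds for Algorithm 2, and Corollary 4.2(b) holds for its outer asynchronous version.*

*Proof.* In cases (a) and (b), fix $\ell$. Let $i_1$ be the last step up to $i$ at which part $\ell$ was updated. Let $i_2$ be the last such step up to $r(\ell,0,i_1)$, and continue in this way until $x_0$ is reached. Concatenating the inner steps of these updates gives (4.1) with property (i).

For fixed $k$, our assumptions imply that $i_k$ exists for large $i$ and tends to infinity. Each update has at least one inner step, so (ii) holds. In case (b), the update at step $i_1$ gives (iii). The proof of Theorem 4.1 now applies without change.

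In case (c), for $\ell\in J_i$,
$$\|E_\ell\varepsilon_i\|\le\big(\|R_\ell^{s(\ell,i)}\|+\|H_\ell\|\Lambda(R_\ell)\big)\max_j\|\hat x_{j,i}-x_*\| .$$
For large $i$ the factor in parentheses is at most a fixed $\theta<1$. The errors are therefore bounded, and $\gamma=\limsup\|\varepsilon_i\|$ satisfies $\gamma\le\theta\gamma$. ∎

The constant in (a) and (c) is exact for every inner splitting.

THEOREM 5.2. *Let $M_0=B_0-C_0$ be a splitting of order $n_0$ with $R_0=B_0^{-1}C_0$ and $\rho(R_0)<1$. Let $1/\Lambda(R_0)<\beta<1$. There is a nonsingular matrix $A$, with $L=n_0+1$ diagonal blocks equal to $M_0$, whose block Jacobi matrix satisfies $H\ge O$ and $\|H\|=\beta$, and for which the following hold.*

(a) *Algorithm 2 has unbounded iterates for some $x_0$ and some delays with $i-r(k,j,i)\le4L$. The $s(\ell,i)$ can be taken equal to any sufficiently large constant, or tending to infinity.*

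(b) *The outer asynchronous method with $s(\ell,i)=1$ has unbounded iterates for some $x_0$ and some bounded delays.*

*Proof.* Let $G_j=R_0^j-R_0^{j+1}$. Choose a row $o$, a number $\theta>1$ and an integer $s_*$ such that, for all $s\ge s_*$,
$$\beta\sum_{j<s}\sum_y|G_j(o,y)|\ge\theta,\qquad\|R_0^s\|<1 .$$
With block indices modulo $L$, define
$$(Hv)^{(\ell)}(y)=\beta\,v^{(\ell+y)}(o),\quad y=1,\dots,n_0,\qquad A=\operatorname{Diag}(M_0,\dots,M_0)(I-H).$$
The diagonal blocks of $H$ vanish, $H\ge O$, and $H\mathbf 1=\beta\mathbf 1$.

We update one part at a time, in rounds $\nu=0,1,\dots$. Every update in round $\nu$ has $s_\nu$ inner steps, where the numbers $s_\nu\ge s_*$ are arbitrary. Each round provides a *plus* and a *minus* version of every part. We arrange that the plus version exceeds the minus version at $o$ by an amount $d_\nu>0$, which is the same for all parts.

Take $\varepsilon_0=\mathbf 1$. In round $0$, the plus versions are the parts of $x_0$, and the minus versions are computed from $x_0$ alone. Then
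$$d_0=(1-\beta)\big(1-(R_0^{s_0}\mathbf 1)(o)\big)>0 .$$

In round $\nu\ge1$, each processor $\ell$ performs two updates. In both, it reads its own part only in the minus version of round $\nu-1$. At inner step $j$ of the first update, it reads part $\ell+y$ from round $\nu-1$, taking the plus version if $G_{s_\nu-j}(o,y)\ge0$ and the minus version otherwise. In the second update it makes the opposite choices. The two results are the new plus and minus versions. The starting vectors cancel in their difference, so
$$d_\nu=\beta\sum_{j<s_\nu}\sum_y|G_j(o,y)|\;d_{\nu-1}\ge\theta d_{\nu-1}.$$
The iterates are therefore unbounded. A round has at most $2L$ steps, which gives the bound on the delays and proves (a).

For (b), take $s_\nu=s_*$ and replace each update by $s_*$ consecutive updates with one inner step. The first starts from the prescribed vector, and each later one starts from the result of its predecessor. The other parts are read as before. Since the diagonal blocks of $H$ vanish, the same plus and minus versions are produced. ∎

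Keeping two old values and choosing between them according to signs goes back to Chazan and Miranker [3].

For a given block and inner splitting, define the *threshold* of a method as the supremum of the numbers $\beta<1$ with the following property: in the block case, with all blocks of $M$ equal to the given one, the method converges for all $L$, all $N$ with $\|M^{-1}N\|\le\beta$, all $x_0$, all $s(\ell,i)$, and all schedules that the method allows.

COROLLARY 5.3. *The outer asynchronous and totally asynchronous thresholds both equal $1/\Lambda(R_0)$. If only sequences with $s(\ell,i)\to\infty$ are allowed, the outer asynchronous threshold becomes $1$, while the totally asynchronous threshold is unchanged. For the model block,*
$$\frac1{\Lambda(R_0)}=\frac{e/4+o(1)}{\ln m},$$
*and the synchronous threshold lies between this number and $O(1/\ln m)$.*

*Proof.* The asynchronous statements follow from Theorems 5.1 and 5.2, together with $\Lambda_\sigma(R_0)\to0$. The statements on the model block follow from Theorems 3.3, 4.1 and 4.3. ∎

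By Lemma 2.2(a), the totally asynchronous analogue of [2, Theorem 3.1] thus fails for every non-diagonal inner iteration matrix $R_0$.

The threshold depends strongly on the inner method. For the five-point block, the point Jacobi matrix has the eigenvalue $-\cos(\pi/(m+1))$, so its asynchronous threshold is $O(m^{-2})$ by Lemma 2.2(c). The Jacobi matrix also has the eigenvalue $0$, so the SOR matrix has the eigenvalue $1-\omega$; see [19]. For $1\le\omega<2$ the asynchronous SOR threshold is therefore at most $(2-\omega)/\omega$, which is $O(1/m)$ at Young's optimal parameter.

## 6. Conclusion

For block two-stage methods with Gauss–Seidel sweeps on symmetric positive definite, diagonally dominant blocks, the hypothesis $s(\ell,i)\to\infty$ of [2, Theorem 3.1] can be dropped if (1.1) is strengthened by one logarithmic factor. No sign condition on the outer splitting is then needed, and the result extends to totally asynchronous iterations. The five-point Laplacian shows that this factor is necessary already for synchronous iterations.

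For that block we have found the asymptotic constant $e/4$ of the asynchronous thresholds. The synchronous threshold is determined here only up to a constant factor, and we do not know whether its constant is also $e/4$.
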